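# Pairwise Independence Tests Cannot Certify Factorized Causal Representations: An Exact Criterion for Finite Designs and a Sharp Rate for Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation screens expose several cell types to several treatments, and one would like to split each response into a context block, a treatment block and an interaction block. Factorized Causal Representation (FCR) learning proves identifiability when the learned components are jointly independent in each experiment. Its regularizers and validation tests, however, look at two blocks at a time. We determine how far joint independence can be weakened. For smooth positive priors and smooth invertible encoders, a family of independence tests between groups of learned coordinates identifies a block on some finite design if and only if it already implies that the block is independent of all other coordinates. The FCR tests fail this criterion, and we construct counterexamples for every finite design. We then consider Gaussian priors with variances at least one, and encoders with bounded first and second derivatives. Suppose the tests check every pair of coordinates across a block but fail the criterion. Then the best design with $N$ experiments bounds the Jacobian entanglement at a given point by $\Theta(N^{-1/2})$. The lower bound rests on a new fact: any $K$ such Gaussians admit a smooth phase of frequency $O(\sqrt K)$ that is exactly uniform under all of them.

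## 1 Introduction

A drug may act on one cell line and leave another unchanged. Mao et al. (2024) model this with three latent blocks: $\mathbf z_x$ responds to the context, $\mathbf z_t$ to the treatment, and $\mathbf z_{tx}$ to both. Their Theorem 4.4 identifies each of the $n_{tx}$ interaction components from $2n_{tx}$ contrasts between experiments, provided that all learned components are jointly independent in each experiment.

Joint independence is hard to enforce and to check in high dimension. FCR therefore trains two discriminators, each comparing $\mathbf z_{tx}$ with one other block. It validates the result with these two independence statements and two invariance statements. There is reason to hope that this is enough. Pairwise independence identifies linear ICA with at most one Gaussian source (Comon, 1994), and variation across experiments might supply the missing rigidity in the nonlinear case.

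We show that finitely many experiments never supply it. For smooth positive priors, Theorem 4.2 characterizes the families of independence tests that identify a block on a finite design. Every other family fails on every finite design, even if the invariances are added. In particular, independence of all proper subsets of the learned coordinates is not enough.

The failure is not confined to irregular encoders. For Gaussian priors with variances at least one and encoders with bounded derivatives, Theorem 4.3 finds the entanglement that the best design with $N$ experiments leaves at a given point. Depending on the tests, it is zero once $N\ge 2n+1$, where $n$ is the latent dimension, or of order $N^{-1/2}$, or of order one. The interaction block of FCR lies in the middle regime. For this block, a screen with $K$ treatments and $K$ contexts leaves entanglement of order at least $K^{-1/2}$, even if all $K^2$ combinations are run. Changing the inputs of the two discriminators repairs the problem.

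## 2 Related Work

**Identifiability from several experiments.** Nonlinear ICA is not identifiable from one distribution (Hyvärinen and Pajunen, 1999). It becomes identifiable from $2n+1$ sufficiently different distributions (Hyvärinen et al., 2019; see also Khemakhem et al., 2020). Kong et al. (2022), Li et al. (2023) and Mao et al. (2024) extend this argument to block structures, and all three assume joint independence given the experiment. Ahuja et al. (2024) use invariance instead, with polynomial decoders or changing supports. We know of no earlier characterization of the tests that suffice, and of no earlier rate for those that do not.

**Limited independence.** Sums modulo a period are the classical source of pairwise independent variables, and Vandermonde matrices give higher orders (Joffe, 1974). Geiger et al. (1991) and Matúš (1994) determined the implications among marginal independence statements. Our covering condition comes from that theory. The new difficulty is that one smooth invertible encoder must work in all experiments at once.

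**Ancillary statistics and oscillation.** Finitely many atomless laws admit a measurable statistic that is uniform under all of them, by the convexity theorem of Lyapunov (1940). Lazarev and Lieb (2013) construct a smooth phase whose first Fourier coefficient vanishes under finitely many densities. We borrow their idea of ending with a finite-dimensional correction, but we need all nonconstant coefficients to vanish, and we need derivative bounds. Erdélyi (2006) proved a Bernstein inequality of order $\sqrt K$ for combinations of $K$ Gaussians of equal variance. To allow unequal variances we use the zero count of Kalai et al. (2010), together with Sturm's principle that few sign changes force mass at low frequencies (see Steinerberger, 2020).

## 3 Preliminaries

### 3.1 Generative Model

A *design* is a set $\mathcal E\subseteq\mathcal T\times\mathcal X$ of treatment–context pairs, called *experiments*. The latent indices $[n]=\{1,\dots,n\}$ are split into nonempty sets $I_x,I_{tx},I_t$. In experiment $(t,x)$, the vector $\mathbf z\in\mathbb R^n$ has independent components with smooth positive densities. The law of $z_j$ depends only on $x$ if $j\in I_x$, and only on $t$ if $j\in I_t$. We observe $\mathbf y=g(\mathbf z)$, where $g$ is a diffeomorphism onto its image.

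A *model* is a design together with these densities. It is *Gaussian* if every component is normal with variance at least one in every experiment. The means are unrestricted.

An *encoder* is a smooth diffeomorphism $H$ of $\mathbb R^n$, and the learned representation is $\hat{\mathbf z}=H(g^{-1}(\mathbf y))=H(\mathbf z)$. It reconstructs $\mathbf y$ exactly and does not see the labels. We call $H$ *regular* if the first and second partial derivatives of $H$, and the first partial derivatives of $H^{-1}$, are at most $2$ in absolute value.

### 3.2 Model Identifiability

A *block* is a nonempty proper subset $B\subset[n]$.

**Definition 3.1 (Tests).** A *test* is a pair $(P,Q)$ of disjoint subsets of $[n]$. An encoder *passes* a family $\mathcal F$ of tests if $\hat{\mathbf z}_P$ and $\hat{\mathbf z}_Q$ are independent in every experiment, for all $(P,Q)\in\mathcal F$. It is *invariant* if the law of $\hat{\mathbf z}_{I_x}$ depends only on $x$ and the law of $\hat{\mathbf z}_{I_t}$ depends only on $t$.

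An invariant encoder that passes $(I_x,I_{tx})$ and $(I_t,I_{tx})$ satisfies
$$\hat{\mathbf z}_x\perp t\mid x,\qquad \hat{\mathbf z}_t\perp x\mid t,\qquad \hat{\mathbf z}_x\perp\hat{\mathbf z}_{tx}\mid x,\qquad \hat{\mathbf z}_t\perp\hat{\mathbf z}_{tx}\mid t,$$
however cells are allocated to experiments. These are the four conditional independence statements tested in Section 6.2 of Mao et al. (2024).

**Definition 3.2 (Covering).** A set $S\subseteq[n]$ *straddles* $B$ if it meets both $B$ and its complement. It is *covered* by $\mathcal F$ if some $(P,Q)\in\mathcal F$ satisfies $S\subseteq P\cup Q$, $S\cap P\ne\emptyset$ and $S\cap Q\neq\emptyset$.

**Definition 3.3 (Identification and Entanglement).** An encoder *identifies* $B$ if $\hat{\mathbf z}_B$ is a diffeomorphic function of $\mathbf z_{B'}$ for some $B'$ with $|B'|=|B|$. Its *entanglement* at $\mathbf z$ is
$$\Delta_B(H,\mathbf z)=\max_{a\in[n],\ i\in B,\ j\notin B}\ \bigl|\partial_aH_i(\mathbf z)\,\partial_aH_j(\mathbf z)\bigr|.$$

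Thus $\Delta_B$ measures how strongly one true coordinate feeds both sides of the split. Two random vectors are *$\varepsilon$-independent* if, in every experiment, their joint law is within total variation distance $\varepsilon$ of the product of their laws.

## 4 Identifiability Results

We first decide which tests identify a block exactly (Section 4.1). We then measure what the remaining tests achieve as experiments are added (Section 4.2).

### 4.1 Tests that identify a block

The positive half of our criterion uses the condition of Hyvärinen et al. (2019). Let $q_{a,e}$ be the log density of $z_a$ in experiment $e$, and let $\mathbf v(\mathbf z,e)=\bigl(q'_{a,e}(z_a),\,q''_{a,e}(z_a)\bigr)_{a\in[n]}$.

**Assumption 4.1 (Variability).** For some $e_0\in\mathcal E$ and all $\mathbf z$, the vectors $\mathbf v(\mathbf z,e)-\mathbf v(\mathbf z,e_0)$, $e\in\mathcal E$, span $\mathbb R^{2n}$.

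**Theorem 4.2.** *Let $\mathcal F$ be a family of tests and $B$ a block.*

1. *Suppose some set straddling $B$ is not covered. For every model with a finite design and every $\varepsilon>0$, there is an invariant encoder that passes $\mathcal F$ and does not identify $B$. Moreover, some $\hat z_i$ with $i\in B$ is $\varepsilon$-independent of $\mathbf z_B$.*
2. *Suppose every set straddling $B$ is covered. Then passing $\mathcal F$ implies that $\hat{\mathbf z}_B$ and $\hat{\mathbf z}_{B^c}$ are independent in every experiment. Under Assumption 4.1, this independence implies that the encoder identifies $B$ and that $\Delta_B\equiv0$.*

The proof is in Appendix A.3. Part 2 combines known arguments, and part 1 is the new direction. Together they show that tests identify a block on some finite design exactly when they imply its independence from the rest. If no test involves all $n$ coordinates, then $S=[n]$ is uncovered and no block is guaranteed to be identified.

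### 4.2 The number of experiments

Define
$$r(N)=\inf_{\text{Gaussian models with }|\mathcal E|\le N}\ \ \sup_{\text{regular }H\text{ passing }\mathcal F}\ \Delta_B(H,\mathbf 0).$$
The infimum is generous to the experimenter, who may choose all latent means and variances.

**Theorem 4.3.** *There are an absolute constant $c>0$ and a constant $C_n$, depending only on $n$, such that the following hold for all $\mathcal F$ and $B$.*

1. *If every set straddling $B$ is covered, then $r(N)=0$ for $N\ge2n+1$.*
2. *If every straddling pair is covered but some straddling set is not, then for all $N\ge 1$,*
$$c\,N^{-1/2}\le r(N)\le C_n\,N^{-1/2}.$$
3. *If some straddling pair is not covered, then $1\le r(N)\le4$ for all $N\ge1$.*

*The lower bound in part 2 is attained by invariant encoders. It also holds at any other prescribed point, and for the mean of $\Delta_B(H,\mathbf z)$ in each experiment.*

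The proof is in Appendix A.4. In the middle regime, accuracy $\varepsilon$ at one point costs $\Theta(\varepsilon^{-2})$ experiments for fixed $n$. The upper bound uses only that the learned coordinates are uncorrelated across the split. The lower bound can hold even when every proper subset of them is exactly independent. The whole range between these two requirements therefore has the same rate.

## 5 Methodology

The counterexamples have two components:

1. a phase of each latent coordinate that is uniform in every experiment (Section 5.1);
2. a shear driven by a sum of phases, which looks like independent noise when any one summand is hidden (Section 5.2).

### 5.1 Ancillary Phases

**Proposition 5.1.** *Let $p_1,\dots,p_K$ be smooth positive densities on $\mathbb R$.*

1. *There is a smooth diffeomorphism $w$ of $\mathbb R$ such that $w(Z)\bmod 2\pi$ is uniform whenever $Z\sim p_k$, for each $k$.*
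2. *There is an absolute constant $C_0\ge1$ with the following property. If all $p_k$ are Gaussian with variance at least one and $\omega\ge C_0\sqrt K$, then $w$ can be chosen with $\omega/2\le w'\le2\omega$ and $|w''|\le\omega$.*

The proof is in Appendix A.1. In the Gaussian case, $w(z)=\omega z$ is already uniform up to an error of about $e^{-\omega^2/2}$. Removing this error is delicate, because the densities can be arbitrarily close to linearly dependent. We show that, in a suitable basis of their span, the correction costs only a factor $e^{O(K)}$.

### 5.2 Entangled Encoders

Fix a finite design. For each $j$, apply Proposition 5.1 to the densities of $z_j$ and put $\theta_j=w_j(z_j)\bmod2\pi$. Given a set $S$ with $|S|\ge2$, an index $i\in S$ and an amplitude $A>0$, define
$$H_i(\mathbf z)=z_i+A\sin\Bigl(\sum_{j\in S\setminus\{i\}}w_j(z_j)\Bigr),\qquad H_l(\mathbf z)=z_l\quad(l\ne i).\tag{1}$$
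This is a diffeomorphism, whose inverse subtracts the same term.

**Lemma 5.2.** *The encoder (1) is invariant and passes every test that does not cover $S$. If $U\subset[n]$ omits an element of $S\setminus\{i\}$, then $\hat z_i$ is $\varepsilon$-independent of $\mathbf z_U$ for all sufficiently large $A$.*

The proof is in Appendix A.2.

## 6 Consequences for FCR

Let $\mathcal F_3$ consist of the two FCR tests $(I_x,I_{tx})$ and $(I_t,I_{tx})$, together with $(I_x,I_t)$.

**Corollary 6.1.** *Consider a model with a finite design.*

1. *Each of $I_x,I_{tx},I_t$ fails to be identified by some invariant encoder passing $\mathcal F_3$.*
2. *Let $d=\min(|I_x|,|I_t|)$ and $\varepsilon>0$. Some invariant encoder passes $\mathcal F_3$ and has the following property: any $d$ or fewer components of $\hat{\mathbf z}_{tx}$ are mutually independent in each experiment, and are jointly $\varepsilon$-independent of $\mathbf z_{tx}$.*
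3. *If the model is Gaussian and $|\mathcal T|,|\mathcal X|\le K$, some regular invariant encoder passes $\mathcal F_3$ and has $\Delta_{I_{tx}}(H,\mathbf 0)\ge cK^{-1/2}$. Conversely, there is a Gaussian model on a full $K\times K$ design in which every regular encoder passing the two FCR tests has $\Delta_{I_{tx}}(H,\mathbf 0)\le C_nK^{-1/2}$.*
4. *Under Assumption 4.1, the two tests $(I_x,\,I_{tx}\cup I_t)$ and $(I_t,\,I_x\cup I_{tx})$ identify all three blocks.*

The proof is in Appendix A.5. Part 4 is the repair: each discriminator should compare one block with both of the others.

The phases also bear on Theorem 4.5 of Mao et al. (2024), which concerns $\mathbf z_x$ and $\mathbf z_t$. Its hypothesis requires every set of positive probability, other than cylinders over $\mathbf z_x$ or over $\mathbf z_t$, to change probability between experiments. If $\mathcal T$ and $\mathcal X$ are finite and $i\in I_{tx}$, the set $\{\theta_i\in[0,\pi)\}$ has probability $1/2$ in all of them. The hypothesis therefore never holds in that case, as Lyapunov's theorem also shows. Nor can another hypothesis on the finite design make invariance alone sufficient: replacing $z_a$ by $z_a+A\sin\theta_i$, for $a\in I_x$, gives an invariant encoder that does not identify $I_x$.

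## 7 Discussion

On a finite design, the independence of a block from all other coordinates cannot be replaced by any weaker family of the tests considered here. For Gaussian priors and regular encoders, pairwise tests approach identification at the pointwise rate $N^{-1/2}$ and no faster.

These results have three limits. First, our encoders are not jointly independent. They do not contradict Theorem 4.4 of Mao et al. (2024), and they are not claimed to optimize the FCR training objective. They show that the discriminators and validation tests cannot replace the factorized prior, or verify that it has been attained. Second, we do not treat tests that condition on other learned coordinates. Third, the upper bound in Theorem 4.3 concerns one point and a design chosen for that point. Certification over a whole region needs at least as many experiments, and its exact cost remains open.

## References

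- Ahuja, K., Mansouri, A., and Wang, Y. (2024). Multi-domain causal representation learning via weak distributional invariances. *AISTATS*. arXiv:2310.02854.
- Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing*, 36.
- Erdélyi, T. (2006). Bernstein-type inequalities for linear combinations of shifted Gaussians. *Bulletin of the London Mathematical Society*, 38.
- Geiger, D., Paz, A., and Pearl, J. (1991). Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation*, 91.
- Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12.
- Hyvärinen, A., Sasaki, H., and Turner, R. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.
- Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2.
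- Kalai, A. T., Moitra, A., and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *STOC*.
- Khemakhem, I., Kingma, D., Monti, R., and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*.
- Kong, L., Xie, S., Yao, W., Zheng, Y., Chen, G., Stojanov, P., Akinwande, V., and Zhang, K. (2022). Partial disentanglement for domain adaptation. *ICML*.
- Lazarev, O. and Lieb, E. H. (2013). A smooth, complex generalization of the Hobby–Rice theorem. *Indiana University Mathematics Journal*, 62.
- Li, Z., Cai, R., Chen, G., Sun, B., Hao, Z., and Zhang, K. (2023). Subspace identification for multi-source domain adaptation. *NeurIPS*. arXiv:2310.04723.
- Lyapunov, A. A. (1940). Sur les fonctions-vecteurs complètement additives. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 4.
- Mao, H., Lopez, R., Liu, K., Hütter, J.-C., Richmond, D., Benos, P. V., and Qiu, L. (2024). Learning identifiable factorized causal representations of cellular responses. *NeurIPS*. arXiv:2410.22472.
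- Matúš, F. (1994). Stochastic independence, algebraic independence and abstract connectedness. *Theoretical Computer Science*, 134.
- Steinerberger, S. (2020). Quantitative projections in the Sturm oscillation theorem. *Journal de Mathématiques Pures et Appliquées*, 144.

# Appendix

## A Proofs

### A.1 Proof of Proposition 5.1

The proof has four steps.

1. **Reversing Gaussian smoothing.** A function with $M$ sign changes loses at most a factor $C^M$ under further smoothing.
2. **Exact correction.** A sufficiently accurate linear phase can be made exact.
3. **Gaussian densities.** Step 1 supplies the estimates that Step 2 needs.
4. **General densities.** A change of coordinate supplies them instead.

Write $\gamma_s$ for the centered normal density of variance $s$. It is entire, and
$$\int|\gamma_s(x+iy)|\,dx=e^{y^2/(2s)}.\tag{2}$$

**Step 1 (Reversing Gaussian smoothing).**

**Lemma A.1.** *For all $\sigma,\tau>0$ there is a constant $C=C(\sigma,\tau)$ with the following property. Let $M\ge1$ and $\nu\in L^1(\mathbb R)$. Suppose $\nu(x)\prod_{j=1}^m(x-x_j)$ does not change sign, for some real $x_1,\dots,x_m$ with $0\le m\le M$. Then*
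$$\|\nu*\gamma_\sigma\|_1\le C^M\|\nu*\gamma_\tau\|_1.$$

*Proof.* Let $\beta(\zeta)=\int_0^\zeta e^{-v^2}dv$. On the real line, $\beta$ has the sign of its argument and a simple zero at $0$. Also
$$|\beta(x+iy)-\beta(x)|\le|y|e^{y^2-x^2}.$$
Hence $|\beta(x+iy)|\le2e^{2y^2}$, and $\beta(x+iy)\to\pm\sqrt\pi/2$ as $x\to\pm\infty$, uniformly for $|y|\le1$. Zeros are isolated, so there are $\kappa,\kappa_1\in(0,1)$ such that $0$ is the only zero of $\beta$ in $|y|\le\kappa$, and $|\beta|\ge\kappa_1$ on the lines $|y|=\kappa$.

Put $\lambda=\sqrt{8\tau M}$ and
$$b(\zeta)=\beta(\zeta/\lambda),\qquad W_j(\zeta)=\prod_{l\le j}b(\zeta-x_l)\quad(0\le j\le m).$$
Then $|W_j(x+iy)|\le2^Me^{y^2/(4\tau)}$. The function $\varphi_j(x)=\int W_j(x+iy)\gamma_\tau(y)\,dy$ is therefore bounded by $2^{M+1}$. For independent $Y_1,Y_2\sim\gamma_\tau$, the mean value property on circles gives $\mathbb E\,W_j(x+Y_1+iY_2)=W_j(x)$. That is, $\varphi_j*\gamma_\tau=W_j$, and so
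$$\Bigl|\int W_j\nu\Bigr|=\Bigl|\int\varphi_j\,(\nu*\gamma_\tau)\Bigr|\le2^{M+1}\|\nu*\gamma_\tau\|_1.\tag{3}$$

Now let $\Phi_0=\operatorname{sign}(\nu*\gamma_\sigma)*\gamma_\sigma$, so that $\int\Phi_0\nu=\|\nu*\gamma_\sigma\|_1$. Let $\|\cdot\|$ be the supremum on the strip $|\operatorname{Im}\zeta|\le\kappa\lambda$. By (2), $\Phi_0$ is entire with $\|\Phi_0\|\le e^{4\tau M/\sigma}$. Define
$$\Phi_j(\zeta)=\frac{\Phi_{j-1}(\zeta)-\Phi_{j-1}(x_j)}{b(\zeta-x_j)}\qquad(1\le j\le m).$$
Each $\Phi_j$ is holomorphic and bounded on the strip. The maximum principle for such functions gives $\|\Phi_j\|\le(2/\kappa_1)\|\Phi_{j-1}\|$. Unwinding the recursion,
$$\Phi_0=\sum_{j=1}^m\Phi_{j-1}(x_j)W_{j-1}+\Phi_mW_m.$$
Since $W_m\nu$ does not change sign, $|\int\Phi_mW_m\nu|\le\|\Phi_m\|\,|\int W_m\nu|$. Integrating the expansion against $\nu$ and using (3) gives
$$\|\nu*\gamma_\sigma\|_1\le(M+1)(2/\kappa_1)^Me^{4\tau M/\sigma}\,2^{M+1}\|\nu*\gamma_\tau\|_1.\qquad\square$$

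**Step 2 (Exact correction).** For $\omega\ge1$, define the periodization
$$\Pi h(v)=\frac{2\pi}\omega\sum_{k\in\mathbb Z}h(v_k),\qquad v_k=v+\frac{2\pi k}\omega.$$
Its mean over a period is $\int h$. If $V$ has density $h$, then $\omega V\bmod2\pi$ is uniform exactly when $\Pi h=1$ almost everywhere.

**Lemma A.2.** *There is an absolute constant $c_*>0$ with the following property. Let $f_1,\dots,f_d$ be smooth with derivatives of all orders integrable, and let $\chi_1,\dots,\chi_d$ be smooth with derivatives of all orders bounded. Let $\Lambda\ge1$ bound $\|f_a^{(r)}\|_1$ and $\|\chi_a^{(r)}\|_\infty$ for all $a$ and $0\le r\le3$. Suppose that, for all $a,b$, the functions*
$$\Pi f_a-\int f_a,\qquad \Pi f_a',\qquad \Pi(f_a\chi_b)-\mathbf 1_{a=b}\tag{4}$$
*are bounded in absolute value by some $\delta\le c_*(d\Lambda)^{-12}$. Then there is a smooth diffeomorphism $w$ of $\mathbb R$, with $\omega/2\le w'\le2\omega$ and $|w''|\le\omega$, such that $w(Z)\bmod2\pi$ is uniform whenever the density of $Z$ lies in the span of the $f_a$.*

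*Proof.* Here $C$ denotes absolute constants, and vectors carry the maximum norm. Let $F_a$ be a primitive of $f_a$, and put
$$R_a(v)=\int_0^v\Bigl(\Pi f_a-\int f_a\Bigr).$$
Then $R$ has period $2\pi/\omega$, with $|R|\le2\pi\delta$ and $|R'|,|R''|\le\delta$. For $u\in\mathbb R^d$ with $|u|\le1/(d\Lambda)$, define
$$\Psi_a(v,u)=\frac{2\pi}\omega\sum_k\bigl[F_a\bigl(v_k+u\cdot\chi(v_k)\bigr)-F_a(v_k)\bigr].$$

The supremum of $|h|$ on an interval of length $2$ is at most the integral of $|h|+|h'|$ over it. Each point lies in at most $1+\omega/\pi$ of the intervals $[v_k-1,v_k+1]$. Therefore
$$\frac{2\pi}\omega\sum_k\sup_{|y-v_k|\le1}|h(y)|\le C\bigl(\|h\|_1+\|h'\|_1\bigr).\tag{5}$$
Apply this to $h=f_a^{(r)}$, with slightly longer intervals to get local uniformity in $v$. The series for $\Psi$ and all its termwise derivatives then converge locally uniformly, so $\Psi$ is smooth.

By the chain rule and (5), the derivatives of $\Psi$ of orders one to three have operator norm at most $L:=C(d\Lambda)^4$. Since $\Psi(v,0)=0$ for all $v$, we also have $|\partial_v\Psi|,|\partial_v^2\Psi|\le L|u|$.

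The matrix $D_u\Psi(v,0)$ has entries $\Pi(f_a\chi_b)(v)$, so it is within $d\delta\le1/4$ of the identity. Hence $\|D_u\Psi-I\|\le1/2$ on the ball $|u|\le1/(4L)$. For small $c_*$, the map
$$u\mapsto u-\Psi(v,u)-R(v)$$
is a contraction of that ball. Its fixed point $u(v)$ satisfies
$$\Psi(v,u(v))=-R(v),\qquad|u(v)|\le4\pi\delta.\tag{6}$$
The function $u$ is periodic by uniqueness, and smooth by the implicit function theorem. Differentiating (6) once and twice gives
$$|u'|\le2(\delta+L|u|)\le CL\delta,\qquad |u''|\le2\bigl(\delta+L|u|+2L|u'|+L|u'|^2\bigr)\le CL^2\delta.$$

Put $\psi(v)=v+u(v)\cdot\chi(v)$. For small $c_*$, the function $\psi(v)-v$ and its first two derivatives are bounded by $CL^3\delta\le1/10$. Thus $\psi$ is a diffeomorphism. Since $u$ is periodic, (6) reads $\Pi(F_a\circ\psi-F_a)=-R_a$. Differentiating,
$$\Pi\bigl((f_a\circ\psi)\psi'\bigr)=\Pi f_a-R_a'=\int f_a.$$
By linearity, $\Pi((p\circ\psi)\psi')\equiv1$ for every density $p$ in the span. If $Z\sim p$, then $(p\circ\psi)\psi'$ is the density of $\psi^{-1}(Z)$. So $w=\omega\psi^{-1}$ has the required properties. $\square$

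**Step 3 (Gaussian densities).** We use the following result of Kalai et al. (2010): *a nontrivial linear combination of $K$ univariate Gaussian densities with pairwise distinct variances has at most $2(K-1)$ real zeros.* Sign changes persist under small perturbations of the variances. Hence any combination of $K$ Gaussians has at most $2(K-1)$ sign changes.

Let $\mathcal V$ be the span of $p_1,\dots,p_K$, of dimension $d\le K$, with the norm $\|f*\gamma_1\|_1$. By Auerbach's lemma, $\mathcal V$ has a basis $f_1,\dots,f_d$ of unit vectors whose dual functionals have norm one. By Hahn–Banach, there are functions $\varphi_b$ with $\|\varphi_b\|_\infty\le1$ and $\int(f_a*\gamma_1)\varphi_b=\mathbf 1_{a=b}$. Put $\chi_b=\varphi_b*\gamma_1$, so that $\int f_a\chi_b=\mathbf 1_{a=b}$.

The variances are at least one, so $f_a=\nu_a*\gamma_{1/2}$ for a combination $\nu_a$ of at most $K$ Gaussians. Apply Lemma A.1 with $\sigma=1/4$, $\tau=3/2$ and $M=2K$. For an absolute constant $C$,
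$$\|\nu_a*\gamma_{1/4}\|_1\le C^K\|f_a*\gamma_1\|_1=C^K.$$
Since $f_a=(\nu_a*\gamma_{1/4})*\gamma_{1/4}$, we may take $\Lambda\le C^K$ after enlarging $C$. Moreover, (2) gives
$$\int|f_a(x+iy)|\,dx\le C^Ke^{2y^2},\qquad|\chi_b(x+iy)|\le e^{y^2/2}.$$

Let $h$ be $f_a$ or $f_a\chi_b$, and let $\hat h(\xi)=\int h(x)e^{-i\xi x}dx$. The function $h$ is entire and decays uniformly in horizontal strips. Shifting the contour by $|\xi|/6$ gives
$$|\hat h(\xi)|\le C^Ke^{-\xi^2/12}.$$
By Poisson summation, $\Pi h(v)-\int h=\sum_{k\ne0}\hat h(k\omega)e^{ik\omega v}$. All functions in (4) are therefore bounded by
$$\delta=2C^K\sum_{k\ge1}k\omega\,e^{-k^2\omega^2/12}\le C_1^Ke^{-\omega^2/24},$$
with $C_1$ absolute. If $\omega\ge C_0\sqrt K$ for a large absolute constant $C_0$, then $\delta\le c_*(d\Lambda)^{-12}$. Lemma A.2 proves part 2.

**Step 4 (General densities).** We first make all derivatives of the densities integrable. Take a smooth function $\alpha:\mathbb R\to(0,1]$ and the diffeomorphism $J(z)=\int_0^z ds/\alpha(s)$ of $\mathbb R$. If $Z\sim p$, the density $\tilde p$ of $J(Z)$ satisfies $\tilde p\circ J=\alpha p$. Writing $\mathcal Dp=(\alpha p)'$, the chain rule gives
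$$\|\tilde p^{(r)}\|_1=\|\mathcal D^rp\|_1.$$

Choose $\alpha=\sum_{l\in\mathbb Z}\epsilon_l\eta_l$, where $(\eta_l)$ is a smooth partition of unity with $\eta_l$ supported in $[l-1,l+1]$, and $0<\epsilon_l\le1$. On $[l,l+1]$, the function $\mathcal D^rp_k$ is a homogeneous polynomial of degree $r$ in $(\epsilon_l,\epsilon_{l+1})$ with bounded coefficients. We can thus choose the $\epsilon_l$ so small that $|\mathcal D^rp_k|\le2^{-|l|}$ on $[l,l+1]$, for all $k$ and all $1\le r\le|l|$. This places only finitely many conditions on each $\epsilon_l$. Every $\|\tilde p_k^{(r)}\|_1$ is then finite.

Let $f_1,\dots,f_d$ be a basis of the span of the $\tilde p_k$. By linear independence, there are smooth compactly supported $\chi_b$ with $\int f_a\chi_b=\mathbf 1_{a=b}$. The Riemann sum estimate
$$\Bigl|\Pi h-\int h\Bigr|\le\frac{2\pi}\omega\|h'\|_1$$
shows that the functions in (4) tend uniformly to zero as $\omega\to\infty$, while $d$ and $\Lambda$ stay fixed. Apply Lemma A.2 for large $\omega$ and compose with $J$. This proves part 1. $\square$

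### A.2 Proof of Lemma 5.2

Write $\xi$ for the sine in (1). Suppose $U$ omits some $j\in S\setminus\{i\}$. Then $\theta_j$ is uniform and independent of all other coordinates. The sum of phases is therefore uniform and independent of $\mathbf z_{U\cup\{i\}}$. So $\xi$ has the arcsine density and is independent of $\mathbf z_{U\cup\{i\}}$.

*Tests.* Let $(P,Q)$ not cover $S$, and put $U=P\cup Q$. There are three cases.

- If $S\subseteq P$ or $S\subseteq Q$, then $\hat{\mathbf z}_P$ is a function of $\mathbf z_P$ and $\hat{\mathbf z}_Q$ is a function of $\mathbf z_Q$.
- If $i\notin U$, then $\hat{\mathbf z}_U=\mathbf z_U$.
- Otherwise $U$ omits an element of $S\setminus\{i\}$. Then $\xi$ is independent of $\mathbf z_U$, so $\hat{\mathbf z}_U$ has independent components.

The test is passed in each case.

*Invariance.* The vector $\hat{\mathbf z}_{I_x}$ is a function of $\mathbf z_{I_x}$ and of the phases $\theta_j$ with $j\notin I_x$. These phases are jointly uniform and independent of $\mathbf z_{I_x}$ in every experiment. The law of $\hat{\mathbf z}_{I_x}$ thus depends only on $x$. The same argument applies to $I_t$.

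*Near independence.* The total variation distance between the law of $(\mathbf z_U,\,z_i+A\xi)$ and the product of the laws of $\mathbf z_U$ and $A\xi$ is at most $\mathbb E\,\phi(z_i/A)$. Here $\phi(s)$ is the distance between the laws of $\xi+s$ and $\xi$. This expectation tends to zero as $A\to\infty$, by continuity of translation in $L^1$ and dominated convergence. Replacing the law of $A\xi$ by that of $\hat z_i$ at most doubles the bound. There are finitely many experiments, so one threshold for $A$ serves them all. $\square$

### A.3 Proof of Theorem 4.2

**Step 1 (Uncovered sets).** Let $S$ be uncovered and straddle $B$. Use the encoder (1) with $i\in S\cap B$. By Lemma 5.2, it is invariant and passes $\mathcal F$. Since $B$ omits an element of $S\setminus\{i\}$, the coordinate $\hat z_i$ is $\varepsilon$-independent of $\mathbf z_B$ for large $A$. Finally, $\hat{\mathbf z}_B$ has a partial derivative that is not identically zero in every direction of $B\cup S$. As $|B\cup S|>|B|$, it is not a function of $|B|$ true coordinates. This proves part 1.

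**Step 2 (Covering implies independence).** Suppose all straddling sets are covered, and fix an experiment. We show by induction on $|S|$ that $\hat{\mathbf z}_{S\cap B}$ and $\hat{\mathbf z}_{S\setminus B}$ are independent. This is trivial unless $S$ straddles $B$. In that case, a covering test splits $\hat{\mathbf z}_S$ into two smaller independent vectors. By induction, each of them splits into independent parts inside and outside $B$. The four parts are then mutually independent, which proves the claim. Take $S=[n]$.

**Step 3 (Independence implies identification).** This is the argument of Hyvärinen et al. (2019). Let $G=H^{-1}$. In experiment $e$, the log density of $\hat{\mathbf z}$ is $\sum_aq_{a,e}(G_a)+\log|\det DG|$. Its mixed derivative in $i\in B$ and $j\notin B$ vanishes by Step 2. Subtracting the same identity for $e_0$ gives
$$\sum_a\bigl[(q''_{a,e}-q''_{a,e_0})\,\partial_iG_a\,\partial_jG_a+(q'_{a,e}-q'_{a,e_0})\,\partial_i\partial_jG_a\bigr]=0.$$
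Assumption 4.1 forces $\partial_iG_a\,\partial_jG_a=0$ for every $a$.

Each row of $DG$ is nonzero, and is thus supported either in $B$ or in $B^c$. By continuity and connectedness, which of these holds does not depend on the point. Let $B'$ index the rows supported in $B$. Invertibility gives $|B'|=|B|$. So $G$ is the product of a map $\hat{\mathbf z}_B\mapsto\mathbf z_{B'}$ and a map on the complementary coordinates, and both are diffeomorphisms. Hence $H$ identifies $B$ and $\Delta_B\equiv0$. $\square$

### A.4 Proof of Theorem 4.3

Any list of Gaussian product laws with variances at least one is a Gaussian model, because each experiment can be given its own treatment and context. Every regular encoder has $\Delta_B\le4$. The proof has four steps: the two outer regimes, the lower bound, a localizing kernel, and the upper bound.

**Step 1 (The outer regimes).** For part 1, take $\mathcal N(\mathbf 0,I)$ and, for each $a$, two further experiments. One shifts the mean of $z_a$ by one, and the other doubles its variance. These $2n+1$ experiments satisfy Assumption 4.1, so Theorem 4.2 applies.

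For part 3, let $\{i,j\}$ be an uncovered straddling pair. Put $H_i=z_i+z_j$ and leave the other coordinates unchanged. No test has $i$ on one side and $j$ on the other, so $H$ passes $\mathcal F$. It is regular and has $\Delta_B\equiv1$.

**Step 2 (Lower bound).** Let $S$ be an uncovered straddling set, with $i\in S\cap B$ and $j\in S\setminus B$. Suppose each coordinate in $S\setminus\{i\}$ has at most $K$ distinct laws across the design. One can always take $K=N$.

Choose the phases from part 2 of Proposition 5.1 with $\omega=C_0\sqrt K$. Subtract constants so that they vanish at the prescribed point, which preserves their uniformity. Use the encoder (1) with $A=1/(5\omega^2)$.

The added term has first derivatives at most $2A\omega\le1$, and second derivatives at most $A(4\omega^2+\omega)\le1$. So $H$ is regular. By Lemma 5.2, it is invariant and passes $\mathcal F$. Finally,
$$\Delta_B(H,\mathbf z)\ge|\partial_jH_i\,\partial_jH_j|\ge\frac1{10\,\omega}\Bigl|\cos\sum_{l\in S\setminus\{i\}}w_l(z_l)\Bigr|.\tag{7}$$
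The absolute value of the cosine equals one at the prescribed point, and has mean $2/\pi$ in every experiment. Both lower bounds follow, with $c=1/(5\pi C_0)$.

**Step 3 (A localizing kernel).** From here on, constants depend only on $n$. Let $\ell\ge1$ be an integer, and put $p=n+2$ and $m=p\ell$. We use a power of the Fejér kernel. With $T_\ell$ the Chebyshev polynomial, define the polynomial
$$\Gamma(s)=\frac{1-T_\ell(s)}{\ell^2(1-s)},\qquad\text{so that}\qquad\Gamma(\cos\vartheta)=\Bigl(\frac{\sin(\ell\vartheta/2)}{\ell\sin(\vartheta/2)}\Bigr)^2.$$
On $[0,1]$ we have $0\le\Gamma(s)\le\min\{1,\,2/(\ell^2(1-s))\}$. Also $\Gamma(s)\ge4/\pi^2$ when $1-s\le\ell^{-2}$. For $y\in\mathbb R^{2n}$, set
$$k(y)=e^{-|y|^2/4}\,\Gamma\bigl(e^{-|y|^2/(4m)}\bigr)^p.$$
Since $\Gamma^p$ has degree at most $m$, the function $k$ is a linear combination of the functions
$$e^{-\tau_l|y|^2/2},\qquad\tau_l=\frac12+\frac l{2m},\quad0\le l\le m.$$

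The kernel $k$ is nonnegative. On $|y|^2\le1/\ell$ it is bounded below by a positive constant, so
$$\int|y|^2k\ge c'\ell^{-n-1}.$$
On $|y|^2\le4m$ we have $1-e^{-|y|^2/(4m)}\ge|y|^2/(8m)$, and hence $k(y)\le\min\{1,\,16p/(\ell|y|^2)\}^p$. Elsewhere $k(y)\le e^{-|y|^2/4}$. Because $2p>2n+3$, these bounds give
$$\int|y|^3k\le C\ell^{-n-3/2}+Ce^{-m/2}.$$
Therefore
$$\int|y|^3k\le C\ell^{-1/2}\int|y|^2k.\tag{8}$$

**Step 4 (Upper bound).** Let $D^{(a)}$ be the diagonal matrix with entry $2$ in position $a$ and $1$ elsewhere. Use the $n(m+1)$ experiments $\mathcal N(\mathbf 0,D^{(a)}/\tau_l)$. All their variances lie in $[1,4]$.

Let $H$ be regular and pass $\mathcal F$, and fix $i\in B$ and $j\notin B$. The pair $\{i,j\}$ is covered, so $H_i$ and $H_j$ are uncorrelated in each experiment. Put $\pi_b=\partial_bH_i(\mathbf 0)\,\partial_bH_j(\mathbf 0)$.

Fix $a$ and let $D=D^{(a)}$. For $y=(y',y'')\in\mathbb R^{2n}$, define
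$$F(y)=\tfrac12\bigl(H_i(D^{1/2}y')-H_i(D^{1/2}y'')\bigr)\bigl(H_j(D^{1/2}y')-H_j(D^{1/2}y'')\bigr).$$
The covariance of $H_i$ and $H_j$ under $\mathcal N(\mathbf 0,D/\tau_l)$ is a positive multiple of $\int F(y)e^{-\tau_l|y|^2/2}dy$. All these integrals vanish, so $\int Fk=0$.

Let $F_0$ be the quadratic form obtained from $F$ by replacing $H_i$ and $H_j$ with their linearizations at $\mathbf 0$. Each factor of $F$ is $O(|y|)$ and differs from its linearization by $O(|y|^2)$. Hence $|F-F_0|\le C|y|^3$ everywhere. Since $k$ is radial,
$$\int F_0k=\frac{\alpha_a}{2n}\int|y|^2k,\qquad\text{where}\qquad\alpha_a=\sum_bD_{bb}\pi_b=\pi_a+\sum_b\pi_b.$$
Together with (8), this gives $|\alpha_a|\le C\ell^{-1/2}$ for every $a$. As $\pi_a=\alpha_a-\frac1{n+1}\sum_b\alpha_b$, we obtain
$$\Delta_B(H,\mathbf 0)\le C\ell^{-1/2}.$$
Take the largest $\ell\ge1$ with $n(p\ell+1)\le N$. If there is none, $N$ is bounded in terms of $n$ and the bound $\Delta_B\le4$ suffices. $\square$

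### A.5 Proof of Corollary 6.1

*Part 1.* A set with one index from each of the three blocks straddles every block, and $\mathcal F_3$ does not cover it. Apply Theorem 4.2.

*Part 2.* Choose distinct $a_1,\dots,a_d\in I_x$ and distinct $b_1,\dots,b_d\in I_t$, and put $\Theta_r=\theta_{a_r}+\theta_{b_r}$. The vector $\Theta$ is uniform on the $d$-torus. It is independent of $(\mathbf z_x,\mathbf z_{tx})$, and it is also independent of $(\mathbf z_t,\mathbf z_{tx})$. Define
$$\hat z_i=z_i+A\sin\Bigl(\sum_{r=1}^di^{\,r-1}\Theta_r\Bigr)\quad(i\in I_{tx}),\qquad\hat{\mathbf z}_x=\mathbf z_x,\qquad\hat{\mathbf z}_t=\mathbf z_t.$$
This encoder is invariant. It passes $\mathcal F_3$ because $\hat{\mathbf z}_{tx}$ is a function of $(\mathbf z_{tx},\Theta)$.

Any $d$ or fewer rows $(1,i,\dots,i^{d-1})$ are linearly independent. They therefore define a surjective homomorphism of tori, which carries the uniform law to the uniform law. The corresponding sines are independent arcsine variables, and are independent of $\mathbf z_{tx}$. This gives mutual independence of the chosen components. The last paragraph of Appendix A.2, applied to the vector of these sines, gives $\varepsilon$-independence for large $A$.

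*Part 3.* Apply Step 2 of Appendix A.4 with $S=\{i,a,b\}$, where $i\in I_{tx}$, $a\in I_x$ and $b\in I_t$. Each of $z_a$ and $z_b$ has at most $K$ distinct laws, which gives the lower bound. For the converse, the two FCR tests cover every pair straddling $I_{tx}$. Place the design of Step 4, with $N=K$, on the diagonal of a $K\times K$ table. Complete the table with arbitrary Gaussian laws of variance at least one that respect the block structure. The extra experiments only add constraints.

*Part 4.* A set straddling any of the three blocks meets at least two of them. It therefore straddles $I_x$ or $I_t$, and is covered by the corresponding test. Apply Theorem 4.2. $\square$
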